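# WHEN THE STEPLENGTH ALONE GIVES THE CONJUGATE GRADIENT RATE FOR LARGE SCALE NONQUADRATIC MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient method is studied for functions with $I\preceq\nabla^2f\preceq\kappa I$ whose Hessian differs by at most $\eta A^\theta$ from a constant matrix $A$, where $I\preceq A\preceq\kappa I$ and $0\le\theta\le1$. The order $\theta=1$ is shown to be the exact threshold for attaining the rate that conjugate gradients have on quadratics. If $\theta<1$, an explicit periodic sequence of steplengths reaches relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. The constant depends on $\theta$ and $\eta$ but not on the dimension, and $A$ need not be known. If $\theta=1$, this rate is impossible in high dimension for every $\eta>0$, even when arbitrary real steplengths are chosen with full knowledge of $f$. In that case the best exponent of $\kappa$ lies between $1/2+\eta^{1+o(1)}$ and $1/2+O(\eta^{1/14})$ as $\eta\to0$.

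**Key words.** unconstrained optimization, gradient method, Chebyshev steplengths, Barzilai and Borwein method, complexity

**AMS subject classifications.** 90C06, 90C25, 90C60, 65K05

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

with $n$ large, and methods of the form

$$x_{k+1}=x_k-t_kg_k,\tag{2}$$

where $g_k=\nabla f(x_k)$. The only freedom in (2) is the scalar $t_k$.

Barzilai and Borwein [4] found that a good choice of $t_k$ can change the behavior of (2) dramatically. Raydan [13] combined their steplength with the nonmonotone line search of Grippo, Lampariello, and Lucidi [6]. His experiments suggested that the resulting method can compete with conjugate gradient codes on large nonquadratic problems. This raises a question about the direction itself: how far from quadratic can $f$ be before the negative gradient ceases to be enough?

For quadratics with condition number $\kappa$, the Chebyshev steplengths of Young [15] need $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. This is the conjugate gradient bound, and it is optimal in high dimension [12]. Lebedev and Finogenov [9] found stable orderings of these steps, and Agarwal, Goel, and Zhang [1] analyzed them under additive perturbations. For the worst-case rate of the Barzilai and Borwein steplength itself, see Yang and Yuan [14].

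For general smooth strongly convex functions, the silver schedule of Altschuler and Parrilo [2] needs $O(\kappa^{0.787}\log(1/\varepsilon))$ iterations. After the lower bounds of Ma and Chen [11] and Jung, Cho, and Yun [8], the silver exponent was shown to be optimal among schedules fixed in advance [7], [10]. Those bounds do not cover adaptive or random rules, which can beat the silver rate on smooth convex functions [16], [17]. The order $\sqrt\kappa$ is known asymptotically for random steplengths on separable functions [3]. It is also known for certain perturbed quadratics when (2) is replaced by a Runge–Kutta–Chebyshev recurrence [5].

Our aim is to locate the point at which the order $\sqrt\kappa$ is lost. A *modulus* is a nonincreasing function $\omega:[1,\infty)\to(0,\infty)$ such that $\lambda\omega(\lambda)$ is nondecreasing. We measure the departure from a quadratic by

$$-\omega(A)A\preceq\nabla^2f(x)-A\preceq\omega(A)A,\tag{3}$$

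where $A$ is a constant symmetric matrix with $I\preceq A\preceq\kappa I$. Let $\mathcal F(\kappa,\omega)$ consist of the $C^2$ functions, in any dimension, that satisfy $I\preceq\nabla^2f\preceq\kappa I$ and (3) everywhere for some such $A$. We say that $x_k$ has accuracy $\varepsilon$ if $f(x_k)-f_*\le\varepsilon(f(x_0)-f_*)$, where $f_*=\inf f$.

The main example is $\omega(\lambda)=\eta\lambda^{\theta-1}$ with $0\le\theta\le1$. If $\theta<1$, the nonlinearity is of lower order than $A$, as in a semilinear elliptic problem. We show that steplengths alone then give the order $\sqrt\kappa$ on $\mathcal F(\kappa,\omega)$, for every fixed $\eta$, however large. If $\theta=1$, we show that no steplengths give this order uniformly in the dimension, however small $\eta$ is, although the exponent tends to $1/2$ as $\eta\to0$.

Section 2 presents the steplengths and their convergence properties. Section 3 proves the lower bound and compares the two results. Section 4 contains concluding remarks. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

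## 2. Steplength strategy

Chebyshev polynomials equioscillate, and so they have no damping to spare for errors produced by a nonlinear term. We obtain extra damping by shortening the long steps slightly at each scale.

Define nodes $\chi_k\in[0,1]$ by $\chi_0=0$ and

$$\chi_{2m}=\tfrac12\big(1-\sqrt{1-\chi_m}\big),\qquad\chi_{2m+1}=\tfrac12\big(1+\sqrt{1-\chi_m}\big).$$

These are Chebyshev-type nodes, ordered in the manner of [1], [9]. Let $\gamma\in(0,1/8]$ be a small absolute constant, fixed in the proof of Theorem 2.1, and put $\omega_0=8^{-14}\gamma$.

**SHORTENED CHEBYSHEV (SC) ALGORITHM.**

Given $x_0$, $\kappa$, a modulus $\omega$, and $\ell\in[1,\kappa]$ with $\omega(\ell)\le\omega_0$. Set $k=0$.

**Step 1:** Set $\rho_0=\ell$, $\delta_d=(\omega(\rho_d)/\gamma)^{1/14}$, and $\rho_{d+1}=4^{1-\delta_d}\rho_d$ for $d\ge0$. Let $J\ge1$ be the first index with $\rho_J\ge\kappa$, and set $N=2^J$.

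**Step 2:** Set $\tau_i=1/\Psi(\chi_i)$ for $1\le i<N$, where $\Psi(y)=4^J\ell y$ on $[0,4^{-J}]$ and
$$\Psi(y)=\rho_d\,(4^{J-d}y)^{1-\delta_d}\quad\text{on }[4^{d-J},4^{d+1-J}],\qquad0\le d<J.$$

**Step 3:** (cycle) For $i=1,\dots,N-1$, set $x_{k+1}=x_k-\tau_ig_k$ and $k=k+1$.

**Step 4:** Go to Step 3.

*Remarks.* (1) The algorithm uses neither $A$ nor function values. The only vectors of length $n$ that it stores are $x_k$ and $g_k$.

(2) We have $1/8\ge\delta_0\ge\delta_1\ge\cdots$ and $3\le\rho_{d+1}/\rho_d\le4$.

(3) Put $\Gamma=2^{\delta_0+\dots+\delta_{J-1}}$. Since $\rho_J\le4\kappa$ and $\omega$ is nonincreasing,

$$N=\Gamma\sqrt{\rho_J/\ell}\le2\Gamma\sqrt{\kappa/\ell},\qquad\Gamma\le2\exp\Big(C\int_\ell^\kappa\omega(\lambda)^{1/14}\frac{d\lambda}\lambda\Big).\tag{4}$$

(4) The objective may increase within a cycle.

The next theorem says that a cycle achieves the decrease of a gradient step preconditioned by $A+\ell I$, up to an absolute constant. Its first two assertions do not require convexity.

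**THEOREM 2.1.** *There is an absolute constant $C_0$ with the following property. Let $f$ be $C^2$ and bounded below, and put $\Delta=f(x_0)-f_*$ and $\Omega_0=\{x:f(x)\le f(x_0)\}$. Let $I\preceq A\preceq\kappa I$. Assume that (3) holds at all points within distance $C_0\Gamma^4\sqrt\Delta$ of $\Omega_0$ in the norm $\|A^{1/2}\cdot\|$. Then, for the SC algorithm:*

(i) *a cycle that starts at $x$ ends at a point $x^+$ with*
$$f(x^+)\le f(x)-c\,\nabla f(x)^t(A+\ell I)^{-1}\nabla f(x);$$

(ii) $\lim_{k\to\infty}\|g_k\|=0$;

(iii) *if also $\nabla^2f\succeq I$ on $\mathbb R^n$, accuracy $\varepsilon\le1/2$ is reached within $C\,\Gamma\sqrt{\ell\kappa}\,\log(1/\varepsilon)$ iterations.*

We need three lemmas, whose constants do not depend on $\gamma$. Let $r(m)$ be the exponent of $2$ in the integer $m\ge1$. For $y\in(0,1]$ put $y_0=y$ and $y_{j+1}=4y_j(1-y_j)$, so that $0\le y_j\le\min(1,4^jy)$.

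**LEMMA 2.2.** *For $m\ge1$ and $j\ge0$ we have $\frac12 4^{-r(m)}\le\chi_m\le4^{1-r(m)}$ and*

$$\prod_{m2^j\le k<(m+1)2^j}\Big(1-\frac y{\chi_k}\Big)=1-\frac{y_j}{\chi_m},\qquad\prod_{1\le k<2^j}\Big(1-\frac y{\chi_k}\Big)=\frac{y_j}{4^jy}.\tag{5}$$

*Moreover, $\big|\prod_{1\le k<m}(1-y/\chi_k)\big|\le1$.*

*Proof.* We have $\chi_{2m}+\chi_{2m+1}=1$ and $4\chi_{2m}\chi_{2m+1}=\chi_m$. Thus $\chi_{2m+1}\ge1/2$ and $\chi_{2m}\ge\chi_m/4$, which gives the lower bound. If $\chi_m=\sin^2\phi$ with $0\le\phi\le\pi/2$, then $\chi_{2m}=\sin^2(\phi/2)$, which gives the upper bound.

The first identity follows by induction from
$$(1-y_j/\chi_{2m})(1-y_j/\chi_{2m+1})=1-y_{j+1}/\chi_m.$$
Since $\chi_1=1$, the second product equals $\prod_{i<j}(1-y_i)=y_j/(4^jy)$.

Let $R(j,m)=\big|\prod_{1\le k<m2^j}(1-y/\chi_k)\big|$. We show by induction on $m$ that, for all $j$,
$$R(j,m)\le1\quad\text{and}\quad4^jyR(j,m)\le\chi_m.$$
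For $m=1$ this follows from (5). It passes to $2m$ because $R(j,2m)=R(j+1,m)$. Finally, $R(j,2m+1)=R(j,2m)\,|1-y_j/\chi_{2m}|$, and the last factor is bounded both by $\max(1,4^jy/\chi_{2m})$ and by $\chi_{2m+1}/\chi_{2m}$. □

Add a dummy step $\tau_0=0$. For $0\le d\le J$ and $0\le m<2^d$, the *block* $\mathsf I=(d,m)$ of depth $d$ consists of the indices $\mathsf I^-\le k<\mathsf I^+$, where $\mathsf I^-=m2^{J-d}$ and $\mathsf I^+=(m+1)2^{J-d}$. Its halves are $\mathsf I_1=(d+1,2m)$ and $\mathsf I_2=(d+1,2m+1)$. Put

$$P_{\mathsf I}(\lambda)=\prod_{k\in\mathsf I}(1-\tau_k\lambda),\qquad Q_{\mathsf I}(\lambda)=\frac{1-P_{\mathsf I}(\lambda)}\lambda.$$

*Band* $0$ is the interval $(0,\rho_0]$, and band $p$ is $(\rho_{p-1},\rho_p]$ for $1\le p\le J$.

**LEMMA 2.3.** *Let $\lambda$ be in band $p$, and let $\mathsf I=(d,m)$ with $m\ge1$ and $r=r(m)$. Then:*

(a) *$|P_{\mathsf I}(\lambda)|\le2\cdot4^r$, and $|P_{\mathsf I}(\lambda)|\le1$ if $m$ is odd;*

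(b) *$|Q_{\mathsf I}(\lambda)|\le C4^r/\rho_d$;*

(c) *$|P_{\mathsf I}(\lambda)|\le2\cdot4^r\exp(-\delta_p2^{p-d-3})$ if $d\le p-3$.*

*Also, $\sum_{k<N}\tau_k\le C/\ell$.*

*Proof.* Write $\lambda=\Psi(y)$. The function $\Psi$ is increasing and $\Psi(y)/y$ is nonincreasing. Hence $\Psi(y)/\Psi(\chi_k)$ lies between $1$ and $y/\chi_k$, and

$$|1-\tau_k\lambda|\le|1-y/\chi_k|\qquad(1\le k<N).\tag{6}$$

With Lemma 2.2, this proves (a).

The same properties of $\Psi$ give $\tau_{\mathsf I^-}\le2\cdot4^r/\rho_d$. Each other index of $\mathsf I$ is the first index of exactly one block $(d',m')$ with $d'>d$ and $m'$ odd, and $\mathsf I$ contains $2^{d'-d-1}$ such blocks of depth $d'$. By Remark (2), $\sum_{k\in\mathsf I}\tau_k\le C4^r/\rho_d$. The same count for the block $(0,0)$ gives the last assertion. Since $Q_{\mathsf I}=Q_{\mathsf I_2}+P_{\mathsf I_2}Q_{\mathsf I_1}$ and $|P_{\mathsf I_2}|\le1$, induction gives $|Q_{\mathsf I}|\le\sum_{k\in\mathsf I}\tau_k$. This proves (b).

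If $d\le p-3$, then $\mathsf I$ contains $2^{p-d-3}$ indices $k$ with $r(k)=J-p+2$. For these, $4^{-J}\le\chi_k\le4^{p-1-J}<y\le4^{p-J}$, and therefore

$$0\le\tau_k\lambda-1\le(y/\chi_k)^{1-\delta_p}-1\le(1-\delta_p)(y/\chi_k-1).$$

Each of them improves (6) by the factor $1-\delta_p$, which proves (c). □

The key step is to measure the increments of a sequence with weights that are small just before a long step and large just after it. Let $b(m)$ be the sum of the binary digits of $m$. For a sequence $z_0,\dots,z_N$ and a block $\mathsf I=(d,m)$, define

$$z[\mathsf I]=z_{\mathsf I^+}-z_{\mathsf I^-},\qquad a(\mathsf I)=16^{\delta_0+\dots+\delta_{d-1}}\,4^{-b(m)},\qquad\|z\|_*=\max_{\mathsf I}\frac{\|z[\mathsf I]\|}{a(\mathsf I)}.$$

The weights satisfy

$$a(\mathsf I_1)+a(\mathsf I_2)\le2a(\mathsf I),\qquad a(\mathsf I_2)=4^{2\delta_d-1}a(\mathsf I)\le\tfrac12a(\mathsf I),\qquad a(d,m-1)=4^{1-r(m)}a(d,m).\tag{7}$$

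The set $\{0,\dots,k-1\}$ is a disjoint union of blocks with $b(m)=0,1,2,\dots$. Hence

$$\|z_N-z_0\|\le\|z\|_*,\qquad\|z_k-z_0\|\le2\Gamma^4\|z\|_*.\tag{8}$$

Let $\Pi_p$ be the spectral projection of $A$ for band $p$, and put $\Lambda=\sum_p\delta_p^7\rho_p\Pi_p$.

**LEMMA 2.4.** *If $z_0=w_0=0$ and $z_{k+1}=z_k-\tau_k(Az_k+w_k)$ for $0\le k<N$, then $\|\Lambda z\|_*\le C\|w\|_*$.*

*Proof.* Assume $\|w\|_*\le1$, and put $v_k=Az_k+w_k$. Until the last part of the proof we project all vectors by a fixed $\Pi_p$, so that $\|A\|\le\rho_p$. Polynomials are evaluated at $A$.

*Response of one block.* Define $X_{\mathsf I}$ and $Y_{\mathsf I}=AX_{\mathsf I}+w[\mathsf I]$ by

$$z[\mathsf I]=-Q_{\mathsf I}v_{\mathsf I^-}+X_{\mathsf I},\qquad v_{\mathsf I^+}=P_{\mathsf I}v_{\mathsf I^-}+Y_{\mathsf I}.\tag{9}$$

Then $X_{\mathsf I}=0$ at depth $J$, and composing the two halves gives

$$X_{\mathsf I}=P_{\mathsf I_2}X_{\mathsf I_1}+X_{\mathsf I_2}-Q_{\mathsf I_2}w[\mathsf I_1],\qquad Y_{\mathsf I}=P_{\mathsf I_2}Y_{\mathsf I_1}+Y_{\mathsf I_2}.$$

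Let $\xi_d$ be the maximum of $\|X_{\mathsf I}\|/a(\mathsf I)$ at depth $d$. By (7) and Lemma 2.3, $\xi_d\le2\xi_{d+1}+C/\rho_d$. As $\rho_{d+1}\ge3\rho_d$, we obtain the first of the bounds

$$\|X_{\mathsf I}\|\le Ca(\mathsf I)/\rho_d,\qquad\|Y_{\mathsf I}\|\le C2^{\max(p-d,0)}a(\mathsf I).\tag{10}$$

The second follows from the first when $d\ge p$, and then from the recursion for $Y$ when $d<p$.

*Size of $v$.* Let $V_d$ be the maximum of $\|v_{\mathsf I^+}\|/a(\mathsf I)$ at depth $d$. If $m=0$, then $v_{\mathsf I^-}=0$. Otherwise (7) gives

$$\|v_{\mathsf I^-}\|\le4^{1-r(m)}V_d\,a(\mathsf I).\tag{11}$$

Let $s$ be the least integer with $\delta_p2^{s-3}\ge3$. Then $s\ge3$ and $2^s\le48/\delta_p$. Put $d_*=\max(p-s,0)$. If $d_*>0$, Lemma 2.3(c) and (9)–(11) give $V_{d_*}\le\frac12V_{d_*}+C2^s$. If $d_*=0$, (10) applies directly. In both cases $V_{d_*}\le C2^s$.

Since $\mathsf I^+=\mathsf I_2^+$, we have $V_d\le V_{d+1}/2$. In the other direction, right halves at depth $d+1$ satisfy $\|v_{\mathsf I_2^+}\|\le4^{1-2\delta_d}V_d\,a(\mathsf I_2)$. A left half either starts at $0$, or has $r\ge1$ and is preceded by a right half. In the latter case

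$$\|v_{\mathsf I_1^-}\|\le4^{1-r}4^{1-2\delta_d}V_d\,a(\mathsf I_1),\qquad\|P_{\mathsf I_1}\|\le\min\big(2\cdot4^r,\ 1+C4^r\rho_p/\rho_d\big),$$

by Lemma 2.3(a) and (b). Consequently

$$V_{d+1}\le4^{1-2\delta_d}\min(8,\ 1+C\rho_p/\rho_d)\,V_d+C2^{\max(p-d,0)}.\tag{12}$$

This gives $V_d\le C64^s$ for $d_*\le d\le p$. Using $V_d\le V_{d+1}/2$ for $d<d_*$, we get

$$V_d\le C\delta_p^{-7}2^{d-p}\qquad(d\le p).\tag{13}$$

The product $\prod_{d\ge p}(1+C\rho_p/\rho_d)$ is bounded, and $4^{1-2\delta_d}\ge2$. Hence (12) also gives $V_d\le C64^s\prod_{i=p}^{d-1}4^{1-2\delta_i}$ for $d\ge p$. By (9)–(11) and Lemma 2.3(b),

$$\rho_p\|z[\mathsf I]\|\le C\frac{\rho_p}{\rho_d}(V_d+1)\,a(\mathsf I)\le C\delta_p^{-6}4^{-(\delta_p+\dots+\delta_{d-1})}a(\mathsf I)\qquad(d\ge p).\tag{14}$$

*Sum over the bands.* Fix $\mathsf I$ of depth $d$. By (14), the bands $p\le d$ contribute to $\|\Lambda z[\mathsf I]\|$ at most

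$$Ca(\mathsf I)\sum_{p\le d}\delta_p4^{-(\delta_p+\dots+\delta_{d-1})}\le Ca(\mathsf I),$$

because the sum telescopes when $\delta_p$ is replaced by the larger number $4^{\delta_p}-1$. On the bands $p>d$, write $\Lambda z[\mathsf I]=\Lambda A^{-1}(v[\mathsf I]-w[\mathsf I])$ and note that $\|\Lambda A^{-1}\Pi_p\|\le4\delta_p^7$. The term in $w$ contributes at most $4a(\mathsf I)$ in total. By (11) and (13), the term in $v$ contributes at most $C\sum_{p>d}2^{d-p}a(\mathsf I)$. □

*Proof of Theorem 2.1.* We may assume $\Delta>0$. Put $B=\sum_p\rho_p\Pi_p$ and $D=\sqrt\gamma\,\Lambda B^{-1/2}$. Then

$$A\preceq B,\qquad\ell I\preceq B\preceq4(A+\ell I),\qquad\omega(A)A\preceq D^2\preceq\gamma B.$$

Consider a cycle that starts at $x\in\Omega_0$. Put $g=\nabla f(x)$ and $G=\|B^{-1/2}g\|$, and let
$$U=\{x+z:\|B^{1/2}z\|\le C_0\Gamma^4\sqrt\Delta\},\qquad C_0\ge1.$$
On $U$ condition (3) holds, so $-2B\preceq\nabla^2f\preceq2B$. A move of $B$-length $\sqrt\Delta$ along $-B^{-1}g$ lowers $f$ by at least $\sqrt\Delta\,G-\Delta$. Hence $G\le2\sqrt\Delta$.

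By (3), the map $h(u)=\nabla f(u)-Au$ satisfies $\|D^{-1}(h(u)-h(u'))\|\le\|D(u-u')\|$ on $U$. Let $\pi$ be the projection onto $U$ in the norm $\|D\cdot\|$. Define $z_0=0$ and

$$z_{k+1}=z_k-\tau_k(Az_k+g+n_k),\qquad n_k=h(\pi(x+z_k))-h(x).$$

Since $\pi$ is nonexpansive, $\|D^{-1}n\|_*\le\|Dz\|_*$.

Write $z=\bar z+e$, where $\bar z$ is the response to $g$ and $e$ is the response to $n$. As $\tau_0=0$, the forcing of $\bar z$ may be taken to be $(0,g,g,\dots)$. Its only nonzero increments are on blocks with $m=0$, where $a(\mathsf I)\ge1$. Lemma 2.4, applied to $B^{-1/2}\bar z$ and to $\Lambda^{-1}B^{1/2}e$, gives

$$\|D\bar z\|_*\le C\sqrt\gamma\,G,\qquad\|B^{1/2}e\|_*\le C\sqrt\gamma\,\|D^{-1}n\|_*\le C\gamma\big(G+\|B^{1/2}e\|_*\big).$$

For small $\gamma$ it follows that

$$\|B^{1/2}e\|_*\le C\gamma G.\tag{15}$$

Let $P_k(\lambda)=\prod_{i<k}(1-\tau_i\lambda)$. By Lemma 2.2 and (6), $|P_k|\le1$ on $(0,\rho_J]$. We have $\bar z_k=-Q_k(A)g$, where $Q_k=(1-P_k)/\lambda=\sum_{i<k}\tau_iP_i$. Thus $|Q_k|\le\min(2/\lambda,C/\ell)$ and $\|B^{1/2}\bar z_k\|\le CG$. By (8) and (15), $\|B^{1/2}z_k\|\le C\Gamma^4G$, with $C$ independent of $C_0$. For large $C_0$ all the points $x+z_k$ therefore lie in $U$. The projection is then inactive, and these points are the iterates of the cycle.

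Let $\chi=\min_{1\le k<N}\chi_k$, so that $2\le4^J\chi\le16$, and write $\lambda=\Psi(y)$. If $y\le\chi$, all factors of $P_N$ lie in $[0,1]$, and $P_N(\lambda)\le1-\lambda/(16\ell)$. If $y\ge\chi$, then $|P_N(\lambda)|\le1/2$ by (5) and (6). Hence $A^{-1}(I-P_N(A)^2)\succeq cB^{-1}$. Taylor's formula, (8), and (15) now give

$$\begin{aligned}f(x^+)-f(x)&\le g^tz_N+\tfrac12z_N^tAz_N+\tfrac\gamma2z_N^tBz_N\\&=-\tfrac12g^tA^{-1}(I-P_N(A)^2)g+e_N^tP_N(A)g+\tfrac12e_N^tAe_N+\tfrac\gamma2z_N^tBz_N\\&\le-(c-C\gamma)G^2.\end{aligned}$$

We fix $\gamma$ so small that $C\gamma\le c/2$. Then $x^+\in\Omega_0$, and (i) follows by induction on the cycles.

Since $f$ is bounded below, the values of $G$ in successive cycles tend to zero. Within a cycle, $\|B^{-1/2}\nabla f(x+z_k)\|\le G+2\|B^{1/2}z_k\|\le C\Gamma^4G$. This proves (ii).

In case (iii) the set $\Omega_0$ is convex. On it, $\nabla^2f\succeq A-\gamma B\succeq(A-\ell I)/2$. Adding $\ell\nabla^2f\succeq\ell I$ gives $(1+\ell)\nabla^2f\succeq(A+\ell I)/2$. Therefore
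$$f(x)-f_*\le(1+\ell)\,g^t(A+\ell I)^{-1}g.$$
By (i), each cycle multiplies $f-f_*$ by at most $1-c/\ell$, and (4) completes the proof. □

For $\omega(\lambda)=\eta\lambda^{\theta-1}$ with $\theta<1$, the integral in (4) is at most $14\omega_0^{1/14}/(1-\theta)$. Thus $\Gamma$ is bounded independently of $\kappa$ and $\eta$.

As an example, take the energy $\int(\frac12|\nabla u|^2+\Phi(u)-bu)$ on $H^1_0$ of a bounded polyhedral domain in $\mathbb R^d$, with $b\in L^2$. Let $\Phi$ be convex and $C^2$, with $\Phi''(s)=O(1+|s|^{q-2})$, where $q\ge2$ is subcritical, that is, $\vartheta=d(1/2-1/q)<1$. Use conforming finite elements on a quasi-uniform mesh of width $h$, with the $L^2$ inner product. Let $A$ be the discrete Laplacian, and scale the energy so that $A\succeq I$.

The Gagliardo–Nirenberg inequality, summed over dyadic spectral bands of $A$, gives $\|v\|_{L^q}^2=O(v^tA^\theta v)$ for any $\theta\in(\vartheta,1)$. By Hölder's inequality, (3) holds on bounded subsets of $H_0^1$ with $\eta$ independent of $h$. From starting points bounded in $H_0^1$, the SC algorithm therefore needs $O(h^{-1}\log(1/\varepsilon))$ iterations. This is the conjugate gradient bound for the linear problem.

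## 3. Lower bound for all steplengths

We now show that some decay of $\omega$ is necessary. The auxiliary notation of section 2 is no longer in force.

**THEOREM 3.1.** *Let $0<\eta\le1/2$, $\kappa\ge16$, and $N\ge1$. There are a dimension $n$, a $C^\infty$ function $f\in\mathcal F(\kappa,\omega)$ on $\mathbb R^n$ with $\omega\equiv\eta$, and a point $x_0$ with $f(x_0)>f_*$, such that for all real $t_0,\dots,t_{N-1}$ the iterates (2) satisfy*

$$\frac{f(x_k)-f_*}{f(x_0)-f_*}\ge\frac1{100}\exp\Big(-Ck\,\kappa^{-1/2-c\eta/\log^{60}(1/\eta)}\Big),\qquad0\le k\le N.$$

The function is fixed before the steplengths. The theorem therefore covers every line search, every random rule, and the method of [13] with any parameters.

On a quadratic, a step with $t\lambda\approx1$ almost annihilates the component with eigenvalue $\lambda$. Our function uses such steps to pass the error to new variables. Chains in which selected steps activate new variables appear in [8], [11], where they are tailored to a known schedule. Here we take a weighted direct sum of many chains, and show that the growth in the chains that fit the schedule outweighs their small weights. We then average over $\lambda$ by a classical logarithmic potential argument; compare [3].

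Fix a large absolute constant $C_1$, and put

$$K=\lceil C_1\log(1/\eta)\rceil,\qquad R=K^{12},\qquad\sigma=R^4/\eta,\qquad S=R\sigma.$$

The constants in the next two lemmas do not depend on $C_1$. Hence $1/K$ and $\log(KS)/K$ may be assumed as small as needed.

In a real sequence $s=(s_0,\dots,s_{k-1})$, call an index $i$ *good* if $|s_i|\ge S$ and there is $j<i$ such that

$$\big(j=-1\ \text{ or }\ |s_j|\ge\sigma\big)\quad\text{and}\quad\sum_{j<l<i}|s_l|\le K\sigma.\tag{16}$$

Let $G$ be the number of good indices, and put

$$\Phi(s)=e^G\prod_{l<k}\Big(1+\frac{|s_l|}{KS}\Big)^{-7}.$$

**LEMMA 3.2.** *Given $N$ and $M$, there are a $C^\infty$ function $h$ on a Euclidean space, with $h(0)=0$, $\nabla h(0)=0$, and $\|\nabla^2h\|\le\eta$, and a unit vector $y_0$, with the following property. Let $k\le N$, and let $b_0,\dots,b_{k-1}\ne1$ be such that $s_l=b_l/(1-b_l)\in[-M,M]$. Then the iteration $y_{l+1}=y_l-b_l(y_l+\nabla h(y_l))$ satisfies*

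$$\|y_k\|^2\ge\tfrac1{10}\Phi(s)\prod_{l<k}(1-b_l)^2.$$

*Proof.* We first use, in place of $h$, a function $H$ with $H(az)=a^2H(z)$ for all real $a$. Then $z_l=y_l/\prod_{j<l}(1-b_j)$ satisfies

$$z_{l+1}=z_l-s_l\nabla H(z_l).\tag{17}$$

*A random chain.* Choose $m\ge0$ with probability $2^{-m-1}$. For $0\le i<m$, choose independent integers $T_i\ge1$ with probability $1/(T_i(T_i+1))$. Put

$$\alpha_i=\frac1{8T_iS},\qquad\gamma_i=T_i^{-2},\qquad\mu_i=\frac{\gamma_i}{16K\sigma},\qquad d_i=\frac{\alpha_i^2\sigma^2}8=\frac{\gamma_i}{512R^2},$$

and let $\alpha_m=0$ and $E=16K^2+1$. For each $i<m$, *mark* each of the intervals

$$[(a-E)d_i,\ ad_i],\qquad a=1,\dots,\lceil2/d_i\rceil,$$

independently with probability $\pi_i=1/(8ET_iR)$. By mollifying an indicator, we obtain a smooth function $B_i$ that equals $1$ within $d_i/4$ of the marked intervals, vanishes at distance at least $3d_i/4$ from them, and satisfies $|B_i^{(j)}|\le Cd_i^{-j}$ for $j\le2$. Fix also a smooth even function $\psi$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$.

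The variables are $z^i=(p_i,u_i,v_i,w_i)\in\mathbb R^4$ for $0\le i\le m$. With $\mathbf 1=(1,1,1,1)^t$, define

$$H=\sum_{i\le m}\frac{\alpha_i}2(u_i^2-v_i^2)+\sum_{i<m}H_i,$$

$$H_i=\mu_iw_i\,(\mathbf 1^tz^{i+1})\,B_i\Big(\frac{u_iv_i}{p_i^2}\Big)\psi\Big(\frac{u_i}{p_i}\Big)\psi\Big(\frac{v_i}{p_i}\Big)\psi\Big(\frac{w_i}{p_i}\Big)\psi\Big(\frac{\|z^{i+1}\|}{\gamma_ip_i}\Big)\psi\Big(\frac{\gamma_{i-1}p_{i-1}}{p_i}\Big).$$

The last factor is omitted for $i=0$, and $H_i=0$ where $p_i=0$. The starting point has $z^0=\mathbf 1/2$ and all other variables zero.

We can write $H_i=p_i^2\Theta(\xi/p_i)$ with $\xi=(u_i,v_i,w_i,z^{i+1},\gamma_{i-1}p_{i-1})$. The function $\Theta$ is smooth and supported in a fixed ball. As $d_i\le\gamma_i\le1$, its derivatives of order at most two are bounded by $C\mu_i\gamma_i/d_i^2\le C\eta/K$. Hence $\nabla H_i$ has Lipschitz constant at most $C\eta/K$, and it vanishes where $p_i=0$. Each $z^i$ occurs in at most three of these terms, and $\alpha_i\le\eta/2$. Thus $\nabla H$ is $\eta$-Lipschitz.

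*A model trajectory.* Fix $s$. Let $k_0<\dots<k_{G-1}$ be its good indices, and put $k_{-1}=-1$. Choose $j_i$ for $k_i$ as in (16). Since $S>K\sigma$, we have $j_i\ge k_{i-1}$. Condition on the event

$$m=G,\qquad T_i=1+\Big\lfloor S^{-1}\sum_{k_{i-1}<l<k_i}|s_l|\Big\rfloor\quad(i<m).\tag{18}$$

The model trajectory is defined by (17), with $H_i$ replaced by $\mu_iw_i\mathbf 1^tz^{i+1}$ at the steps $j_i<l\le k_i$ and by zero at all other steps. It does not depend on the marks.

*Stage* $i$ consists of the steps $k_{i-1}<l\le k_i$. We claim that when it begins, $z^{i+1},\dots,z^m$ vanish, $p_i\ne0$, and $u_i/p_i$, $v_i/p_i$, $w_i/p_i$ lie in $[0.9,1.11]$. This is true for $i=0$. Assume it for $i$. From then on $p_0,\dots,p_i$ are constant, and by homogeneity we normalize $p_i=1$.

Step $l$ multiplies $u_i$ by $1-\alpha_is_l$ and $v_i$ by $1+\alpha_is_l$. By (18), both lie in $[0.78,1.26]$ at the iterates $k_{i-1}<l\le k_i$. Their product $q_l$ thus lies in $[1/2,2]$, and

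$$\tfrac12\alpha_i^2s_l^2\le q_l-q_{l+1}\le2\alpha_i^2s_l^2\qquad(k_{i-1}<l<k_i).\tag{19}$$

So $q_l$ serves as a clock that moves in one direction, whatever the signs of the $s_l$.

Write $\zeta=z^{i+1}$ and $D=\operatorname{diag}(0,\alpha_{i+1},-\alpha_{i+1},0)$, so that $\|D\|\le1/(8S)$. The steps $j_i<l\le k_i$ act by

$$\zeta^+=(I-s_lD)\zeta-s_l\mu_iw_i\mathbf 1,\qquad w_i^+=w_i-s_l\mu_i\mathbf 1^t\zeta.$$

By (16) and induction, up to iterate $k_i$ we have

$$\tfrac12\le w_i\le\tfrac32,\qquad\|\zeta\|\le3e^{1/8}\mu_iK\sigma\le\gamma_i/4.\tag{20}$$

Indeed, under the second bound the total change in $w_i$ is at most $\mu_iK\sigma\gamma_i/2\le1/32$.

At step $l=k_i$ we have $|s_l|\ge S$. Hence $\|(I-s_lD)\zeta\|\le\gamma_i|s_l|/(2S)$, while

$$|s_l\mu_iw_i|\ge\frac{\gamma_i|s_l|}S\cdot\frac R{32K}\ge\frac{10\gamma_i|s_l|}S.$$

Every coordinate of $\zeta^+$ is therefore $-s_l\mu_iw_i$, up to a relative error of $1/20$. This proves the claim for $i+1$. It also shows that, after stage $i$,

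$$|p_{i+1}|\ge\frac{\gamma_iR}{40K}|p_i|\ge8\gamma_i|p_i|.\tag{21}$$

*Agreement with the true trajectory.* Consider an iterate $l$ of stage $i$.

- The terms $H_{i'}$ with $i'<i$ vanish nearby, by (21).
- The term $H_{i+1}$ vanishes nearby, by (20) and its last factor.
- The later terms have zero gradient, since their $p$ coordinates vanish.
- All factors $\psi$ in $H_i$ equal $1$ nearby.

After the last stage, all $H_i$ vanish near the iterates. The model is therefore the true trajectory provided that, in every stage, $B_i=0$ near $q_l$ for $k_{i-1}<l\le j_i$ and $B_i=1$ near $q_l$ for $j_i<l\le k_i$.

By (16) and (19), $q_{j_i+1}-q_{k_i}\le16K^2d_i$. So the second requirement holds if the interval with $a=\lceil q_{j_i+1}/d_i\rceil$ is marked.

Call an interval *forbidden* if its distance from some $q_l$ with $k_{i-1}<l\le j_i$ is less than $d_i$. The first requirement holds if no forbidden interval is marked. If $j_i>k_{i-1}$, then $q_{j_i}-q_{j_i+1}\ge4d_i$ by (19). Hence the interval just chosen is not forbidden.

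To count the forbidden intervals, split the indices $k_{i-1}<l\le j_i$ into consecutive groups, closing a group as soon as its sum of $|s_l|$ reaches $\sigma$. There are at most $2T_iR$ groups. Within a group $q_l$ varies by at most $16d_i$, so the group forbids at most $E+19\le2E$ intervals. Both requirements thus hold with probability at least $\pi_i(1-4ET_iR\pi_i)=\pi_i/2$, independently for each $i$.

Combining this with the probability of (18) and with (21), we obtain

$$\mathbb E\|z_k\|^2\ge\frac18\prod_{i<G}\frac12\cdot\frac1{2T_i^2}\cdot\frac{\pi_i}2\Big(\frac{\gamma_iR}{40K}\Big)^2\ge\frac18\prod_{i<G}\frac{cR}{K^4T_i^7}.$$

By (18), $T_i\le K\prod_{k_{i-1}<l<k_i}(1+|s_l|/(KS))$. Since $cR/K^{11}=cK\ge e$, we conclude that $\mathbb E\|z_k\|^2\ge\Phi(s)/8$.

*Removing the randomness.* For $k\le N$ and $|s_l|\le M$, only the finitely many outcomes with $m\le N$ and $T_i\le1+NM$ were used. Let $H$ now be the direct sum of their functions. Start each summand at its starting point multiplied by the square root of its probability, and scale the resulting vector up to unit length. By homogeneity, (17) gives $\|z_k\|^2\ge\Phi(s)/8$ for every admissible $s$.

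Finally, obtain $h$ by convolving $H$ with a smooth even mollifier and subtracting a constant. Then $\|\nabla^2h\|\le\eta$ and $\nabla h(0)=0$. As the mollifier shrinks, $\nabla h\to\nabla H$ uniformly. Since $|1-b_l|^{-1}=|1+s_l|\le1+M$, the rescaled iterates $z_k$ converge uniformly over the admissible $s$. As $\Phi(s)\ge(1+M)^{-7N}$, a narrow enough mollifier gives the lemma. □

Next let $L\ge4$ and $\beta=1/2+c_2/S$, where $c_2>0$ is a small absolute constant. Take the probability measure $\beta\lambda^{-\beta-1}d\lambda$ on $[1,\infty)$, and redistribute the mass $L^{-\beta}$ of $(L,\infty)$ uniformly over $[L/2,L]$. The result is a probability measure $\nu$ on $[1,L]$ with density comparable to $\lambda^{-\beta-1}$. For real $t_0,\dots,t_{k-1}$, put

$$s_l(\lambda)=\frac{t_l\lambda}{1-t_l\lambda},\qquad F(\lambda)=\Phi(s(\lambda))\prod_{l<k}(1-t_l\lambda)^2,$$

with $F=0$ at the poles of the $s_l$.

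**LEMMA 3.3.** *For all real $t_0,\dots,t_{k-1}$,*

$$\int\log F\,d\nu\ge-CkL^{-\beta}\qquad\text{and}\qquad\int\log F\,d\nu\ge2\sum_{l<k}\log(1+|t_l|)-Ck.$$

*Proof.* Zero steps may be deleted. Put $W_l=\min(1,|t_l|^\beta)$, and call $l$ *interior* if $2/L\le t_l\le1/2$. Write
$$\epsilon_l(\lambda)=1/|s_l(\lambda)|=|1/(t_l\lambda)-1|.$$

If $|s_l|\ge a$ with $0<a\le2$, then $|t_l|\lambda\ge a/3$. If $a\ge2$, the set of $\lambda>0$ with $|s_l|\ge a$ is empty for $t_l<0$. For $t_l>0$ it is a subinterval of $[2/(3t_l),2/t_l]$ of length comparable to $1/(at_l)$. Thus

$$\nu\{|s_l|\ge a\}\le CW_la^{-\beta}\quad(a\le2),\qquad\nu\{|s_l|\ge a\}\le CW_l/a\quad(a\ge2).\tag{22}$$

For interior $l$ and $a\ge2$, we also have $\nu\{|s_l|\ge a\}\ge cW_l/a$. Integrating (22) gives

$$\int\min(|s_l|,4\sigma)\,d\nu\le CW_l\log\sigma,\qquad\int\log\Big(1+\frac{|s_l|}{KS}\Big)d\nu\le CW_l\frac{\log(KS)}{KS}.\tag{23}$$

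*Counting good indices.* For interior $i$, let $j(i)$ be the last $l<i$ with $\epsilon_l(1/t_i)\le1/(2\sigma)$, or $-1$ if there is none. Call $i$ *prepared* if $\sum_{j(i)<l<i}|s_l(1/t_i)|\le K\sigma/2$. We have

$$|\epsilon_l(\lambda)-\epsilon_l(1/t_i)|\le\big(1+\epsilon_l(1/t_i)\big)\epsilon_i(\lambda).\tag{24}$$

Hence, whenever $|s_i(\lambda)|\ge6\sigma$,

$$\tfrac23|s_l(1/t_i)|\le|s_l(\lambda)|\le2|s_l(1/t_i)|<4\sigma\qquad(j(i)<l<i).\tag{25}$$

Suppose that $i$ is prepared and $|s_i(\lambda)|\ge S$. If $j(i)\ge0$, then (24) gives $\epsilon_{j(i)}(\lambda)\le1/(2\sigma)+2/S\le1/\sigma$. Together with (25), this shows that $i$ is good for $s(\lambda)$.

Now fix $\lambda$, and consider the unprepared interior indices $i$ with $|s_i(\lambda)|\ge6\sigma$. By (25), their ranges $j(i)<l<i$ are disjoint, and each range contributes at least $K\sigma/3$ to $\sum_l\min(|s_l(\lambda)|,4\sigma)$. Integrating and using (23), we get

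$$\sum_{i\text{ interior, unprepared}}W_i\le\frac{C\log\sigma}K\sum_lW_l.$$

Since $\log(KS)/K$ is small, these estimates give an absolute $c_1>0$ such that

$$\int\log\Phi(s(\lambda))\,d\nu\ge\frac{c_1}S\Big(\sum_{l\text{ interior}}W_l-\sum_{l\text{ not interior}}W_l\Big).\tag{26}$$

*The potential.* Let $V(t)=\int\log|1-t\lambda|\,d\nu$, and let $V_\infty(t)$ be the same integral before the redistribution. The mean of $\log|1-t\lambda|$ over the removed tail is at most $\log(1+|t|L)+C$. Its mean over $[L/2,L]$ is at least $\log(1+|t|L)-C$. Thus $V\ge V_\infty-CL^{-\beta}$.

For $t>0$ we have $V_\infty(t)=\beta t^\beta Z(t)$, where

$$Z(t)=\int_t^\infty\log|1-u|\,u^{-\beta-1}du.$$

The function $Z$ increases on $[0,2]$, and a classical Mellin integral gives $Z(0)=(\pi/\beta)\cot\pi\beta\ge-Cc_2/S$. Hence $V_\infty(t_l)\ge-Cc_2W_l/S$ for $0<t_l\le1/2$.

For all other $t_l$ we have $V_\infty(t_l)\ge cW_l$. For $1/2<t\le2$ this holds because $Z(t)\ge Z(0)+\int_0^{1/2}u^{-\beta}du\ge1$. For $t\ge2$ we have $V_\infty(t)\ge V_\infty(2)$. For $t<0$ the integrand is positive, and it is at least $\log2$ when $\lambda\ge1/|t|$.

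Now add $2\sum_lV(t_l)$ to (26), and set aside the error $CL^{-\beta}$ per index. An interior index contributes a nonnegative amount if $c_2$ is small. An index with $t_l\notin[0,1/2]$ does so because $S$ is large. The remaining indices have $W_l\le2L^{-\beta}$. This proves the first inequality.

The second follows from (26) and $V(t)\ge\log(1+|t|)-C$. For $|t|\le2$ this bound follows from the estimates above. For $|t|\ge2$ it follows from $|1-t\lambda|\ge|t|/2$. □

*Proof of Theorem 3.1.* Take $L=\kappa/4$. For a large integer $M$, define $\lambda_1,\dots,\lambda_M$ by $\nu[1,\lambda_j]=j/M$. Let $\tilde F=F$ where $\max_l|s_l(\lambda)|\le M$, and $\tilde F=0$ elsewhere.

For $k\le N$, the function $\tilde F$ is piecewise rational, with degrees and number of pieces bounded in terms of $N$ alone. Its superlevel sets are therefore unions of boundedly many intervals. On each interval, $\nu$ and the uniform measure on the $\lambda_j$ differ by at most $1/M$. Integrating over the levels and using (22), we find

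$$\frac1M\sum_j\tilde F(\lambda_j)\ge\int F\,d\nu-\frac{C(N)}M\sup F.$$

By Jensen's inequality and the second bound of Lemma 3.3,
$$\sup F\le e^N\prod_l(1+|t_l|L)^2\le C(N,L)\int F\,d\nu.$$
We can thus fix $M$, independently of the steps, so that

$$\frac1M\sum_j\tilde F(\lambda_j)\ge\frac12\int F\,d\nu\ge\frac12\exp(-CkL^{-\beta}).\tag{27}$$

Take $h$ and $y_0$ from Lemma 3.2, and define

$$\varphi(y)=\tfrac12\|y\|^2+h(y),\qquad f(x^1,\dots,x^M)=\sum_j\varphi\big(\sqrt{2\lambda_j}\,x^j\big),\qquad x_0^j=y_0/\sqrt{2\lambda_j}.$$

Let $A$ equal $2\lambda_jI$ on the $j$th group of variables. Then $2I\preceq A\preceq(\kappa/2)I$ and $(1-\eta)A\preceq\nabla^2f\preceq(1+\eta)A$. So $f$ belongs to the stated class, and $f_*=0$.

The vector $\sqrt{2\lambda_j}\,x^j$ follows the iteration of Lemma 3.2 with $b_l=2t_l\lambda_j$. Also $\frac14\|y\|^2\le\varphi(y)\le\frac34\|y\|^2$. Applying (27) to the steps $2t_l$, we obtain
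$$f(x_k)/f(x_0)\ge\tfrac1{60}\exp(-CkL^{-\beta}).$$
Since $S=K^{60}/\eta$, the theorem follows. □

To compare the two theorems, let $\mathcal N(\kappa,\omega,\varepsilon)$ be the least $k$ such that, for every $f\in\mathcal F(\kappa,\omega)$ and every $x_0$, some real steplengths give $x_k$ accuracy $\varepsilon$.

**COROLLARY 3.4.** *Let $\kappa\ge16$, $\eta>0$, and $0<\varepsilon\le10^{-4}$.*

(i) *Let $\omega(\lambda)=\eta\lambda^{\theta-1}$ with $0\le\theta\le1$. Then $\mathcal N=O(\sqrt\kappa\log(1/\varepsilon))$, with a constant depending only on $\theta$ and $\eta$, if and only if $\theta<1$.*

(ii) *If $\omega\equiv\eta\le\omega_0$, then*
$$c\,\kappa^{1/2+c\eta/\log^{60}(1/\eta)}\le\frac{\mathcal N}{\log(1/\varepsilon)}\le C\kappa^{1/2+C\eta^{1/14}}.$$

(iii) *Let $\omega(\lambda)=\eta(s+\log\lambda)^{-s}$. Then $\mathcal N=O(\sqrt\kappa\log(1/\varepsilon))$, with a constant depending only on $s$ and $\eta$, holds for $s>14$ and fails for $0<s<1$.*

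*All the upper bounds are attained by the SC algorithm.*

*Proof.* In (i) with $\theta<1$ and in (iii) with $s>14$, the integral $\int_1^\infty\omega^{1/14}d\lambda/\lambda$ is finite. Choose $\ell$ with $\omega(\ell)\le\omega_0$, replace $\kappa$ by $\max(\kappa,\ell)$, and apply (4) and Theorem 2.1(iii). For the upper bound in (ii), take $\ell=1$.

For the lower bounds, note that $\mathcal F(\kappa,\omega)$ contains the class with constant modulus $\eta'=\min(\omega(\kappa),1/2)$. Theorem 3.1 gives

$$\mathcal N\ge c\sqrt\kappa\,\exp\Big(\frac{c\,\eta'\log\kappa}{\log^{60}(1/\eta')}\Big)\log(1/\varepsilon).$$

This is the lower bound in (ii). The exponential factor tends to infinity with $\kappa$ when $\theta=1$ in (i) and when $s<1$ in (iii). □

## 4. Concluding remarks

Within the classes $\mathcal F(\kappa,\eta\lambda^{\theta-1})$, the order of the nonlinearity decides whether the negative gradient direction can deliver the rate $\sqrt\kappa$. A lower order term of any fixed size affects only the constant. A term of the same order as $A$, however small, changes the exponent for every steplength rule.

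The lower bound is a worst-case statement. Its dimension is very large and depends on $\kappa$, $\eta$, and the horizon. It does not conflict with asymptotic rates for a fixed function, such as those in [3]. The upper bound concerns the SC algorithm, which requires $\kappa$ and $\omega$. We do not claim that the Barzilai and Borwein steplength attains it, or that the line search of [6] would accept all the SC steps. The constants have not been optimized, and no numerical experiments were carried out.

Two questions remain open. One is the exact power of $\eta$ in Corollary 3.4(ii), together with the range $1\le s\le14$ in part (iii). The other is whether a rule that learns its steplengths from the iterates, as the method of [13] does, can attain the bound of Theorem 2.1 without knowing $\kappa$ and $\omega$.
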